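# The Implicit Regularizers of Multiplicative SGD near Interpolation: Monotonicity, Batch Size and Local Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative SGD (M-SGD) combines per-example gradients using weights that do not depend on the model or the data. It has been proposed that these weights act as a regularizer resembling local Rademacher complexity. We determine which regularizers they can produce. We consider smooth models with square loss near the interpolation manifold, with a positive definite, connected tangent kernel $K$. One extra loss term, such as a spare example or weight decay, receives arbitrarily small weight and keeps the iteration from freezing.

Let $R$ be a smooth sign-invariant function of $K$. We prove that a periodic sequence of real weights with batch size $b$, the same for all models obeying given bounds, can make M-SGD follow the gradient flow of $R$ along the manifold if and only if $\nabla R$ has factor width at most $b$. For full batches, this says that $R$ is monotone in $K$. Weights chosen with full knowledge of the model realize no further regularizers. In particular, the small-radius limits of local Rademacher and local SGD complexity are realized, wherever they are smooth, by full batches, and cannot be realized across all models by smaller ones. Our sequences are dependent in time and contain very large steps. We bound their length polynomially for regularizers $\operatorname{tr}F(K)$ on homogeneous networks with labels $\pm1$.

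## 1 Introduction

An over-parameterized network has many parameter vectors that fit its training data, and the noise in the training algorithm affects which one is returned. Wu, Hu, Xiong, Huan and Zhu [17] observed that a stochastic gradient is the product of the gradient matrix and a weight vector, the *multiplicative noise* (M-Noise), which is independent of the parameter, the model and the data. Allowing general weights gives the M-SGD family. From an upper bound on the randomly weighted loss, they argued that this family regularizes a quantity resembling local Rademacher complexity. They left the study of general local complexity measures open. Their bound does not show that the iterates decrease any such quantity.

Later work gave implicit regularization a dynamical meaning: after the data are fitted, the iterates drift along the manifold of interpolants and decrease a function of the Hessian. Label noise decreases the trace [3, 5, 12], isotropic noise the log-determinant of the nonzero part [15, 12], and normalized gradient descent and full-batch sharpness-aware minimization the top eigenvalue [1, 16]. Shalova, Schlichting and Peletier [13] treated a broad class of independent noises, and found that mini-batch noise alone produces no drift on either of their time scales. Tahmasebi et al. [14] obtained arbitrary functions of the Hessian by changing the objective and evaluating the loss at perturbed parameters.

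We ask which regularizers can be produced by *weighting the examples*. For real weights and functions of the tangent kernel $K$, we give a complete answer. The results below concern smooth models with square loss near interpolation. They assume a positive definite, connected kernel and one extra loss term whose gradient is not tangent to the manifold.

**Result I** - A smooth sign-invariant function $R(K)$ is the implicit regularizer of a model-independent weight sequence with batch size $b$ if and only if $\nabla R$ is a sum of positive semidefinite matrices, each supported on $b$ examples. The condition remains necessary when the weights may depend on the model.

**Result II** - Nonnegative weights, which cover ordinary SGD under every data order and learning-rate schedule, impose a second condition analogous to the contraction principle for Rademacher averages. They still realize every monotone function of the spectrum of $K$.

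**Result III** - The small-radius limits of the local Rademacher and local SGD complexities of [17] are implicit regularizers of full-batch M-SGD with real weights, on the full-measure set where they are smooth. No rule with a smaller batch follows their gradient flows on all models.

**Result IV** - The weights can be randomized so that each step has exactly a prescribed unbiased law of full support, such as the Gaussian Fisher noise of [17], at a small learning rate. Separately, for homogeneous networks with labels $\pm1$, increasing regularizers $\operatorname{tr}F(K)$ need only polynomially many steps.

## 2 M-SGD near the Interpolation Manifold

Fix $N\ge2$. A *model* consists of $C^3$ functions $r_1,\dots,r_N,\ell_0$ on $\mathbb R^D$, where $D$ is arbitrary. Example $i$ has residual $r_i$ and loss $\ell_i=\frac12r_i^2$. Norms are Euclidean or operator norms.

**M-SGD** We absorb the learning rate into the weights $w_t\in\mathbb R^N$ and study

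$$\theta_{t+1}=\theta_t-\sum_{i=1}^N w_{t,i}\nabla\ell_i(\theta_t)-\delta_t\nabla\ell_0(\theta_t).\tag{1}$$

Let $\mathcal W_b$ be the set of vectors in $\mathbb R^N$ with at most $b$ nonzero entries, and let $\mathcal W_b^+$ be its nonnegative part. Mini-batch SGD uses $\mathcal W_b^+$. The sparse and dense Gaussian noises of [17] use $\mathcal W_b$ and $\mathcal W_N$. We do not impose unbiasedness until Section 5.1.

**Kernel and seed** Let $J(\theta)\in\mathbb R^{N\times D}$ be the Jacobian of $r=(r_1,\dots,r_N)$, and put

$$K=JJ^T,\qquad \Pi=I-J^TK^{-1}J,\qquad q=J\nabla\ell_0 .$$

Where $K\succ0$, the set $\Gamma=\{r=0\}$ is a manifold and $\Pi$ projects onto its tangent space. On $\Gamma$, the eigenvalues of $K$ are the nonzero eigenvalues of the Hessian of $\sum_{i\ge1}\ell_i$.

On $\Gamma$ the weights $w_t$ have no effect, so something must supply a small residual. This is the role of the *seed* $\ell_0$, and we need only $q\ne0$. The seed can be the loss of one more example, in which case (1) is M-SGD on $N+1$ examples. It can also be weight decay, or $r_1$ itself, which amounts to perturbing one label and always gives $q\neq0$.

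**Complexity measures** Let $\mathcal P$ be the open set of positive definite matrices that are *connected*, meaning that the graph with edges $\{ij:K_{ij}\ne0\}$ is connected. Replacing $r_i$ by $-r_i$ does not change (1). It replaces $K$ by $SKS$, where $S$ is diagonal with entries $\pm1$. Sets and functions unchanged by all such replacements are *sign-invariant*.

A *complexity measure* is a sign-invariant $C^2$ function $R$ on a sign-invariant open set $\mathcal U\subset\mathcal P$. Its gradient $\nabla R(K)$ is a symmetric matrix. Its gradient flow on $\Gamma$ is

$$\dot x=-g_R(x),\qquad g_R(\theta)=\Pi(\theta)\,\nabla_\theta\big[R(K(\theta))\big].\tag{2}$$

Let $\mathcal K\subset\mathcal U$ be compact and sign-invariant, and let $M\ge1$. A point $\theta$ is *$(\mathcal K,M)$-regular* if $K(\theta)\in\mathcal K$, $\|q(\theta)\|\ge1/M$, and the derivatives of orders one to three of $r_1,\dots,r_N,\ell_0$ are bounded by $M$ within distance $1/M$ of $\theta$.

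We use a strong notion of implicit regularizer for constructions and a weak one for impossibility.

**Definition 1. (Universal regularizer)** $R$ is a *universal $\mathcal W$-regularizer* if, for all $\mathcal K$, $M$ and $\varepsilon\in(0,1)$, there are $\zeta,\tau_0\in(0,\varepsilon]$ and a finite sequence in $\mathcal W\times[0,\varepsilon]$, called the *period*, with the following property. For every model and every regular $\theta$ with $\|r(\theta)\|\le\zeta$, running the period from $\theta$ stays within $\varepsilon$ of $\theta$ and ends at a point $\theta^+$ with

$$\|r(\theta^+)\|\le\zeta,\qquad \|\theta^+-\theta+\tau g_R(\theta)\|\le\varepsilon\tau\quad\text{for some }\tau\in[\tau_0,\varepsilon].\tag{3}$$

Repeating the period therefore gives an Euler scheme for (2), for as long as the iterates are regular. The step $\tau$ may depend on the model. The period does not depend on the architecture, the dimension, the data or the starting point.

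**Definition 2. (Attainable regularizer)** $R$ is *$\mathcal W$-attainable* if the following holds for every model, every solution $x:[0,T]\to\Gamma$ of (2) along which $K\in\mathcal U$ and $q\ne0$, and every $\varepsilon>0$. Some finite run of (1) from $x(0)$, with $w_t\in\mathcal W$ and $\delta_t\in\mathbb R$, stays within $\varepsilon$ of the arc $x([0,T])$ and ends within $\varepsilon$ of $x(T)$.

Here the weights may depend on everything. A condition necessary for attainability therefore applies to all random or adaptive weighting rules.

## 3 M-SGD Realizes Exactly the Monotone Regularizers

This section states Results I and II. Let $\mathcal F_b$ be the closed convex cone of finite sums of matrices $ss^T$, where $s\in\mathbb R^N$ has at most $b$ nonzero entries. These are the matrices of *factor width* at most $b$ [4].

**Theorem 1. (Classification for real weights)** *Let $R$ be a complexity measure and $1\le b\le N$. The following are equivalent:*

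*(a) $R$ is a universal $\mathcal W_b$-regularizer;*

*(b) $R$ is $\mathcal W_b$-attainable;*

*(c) $\nabla R(K)\in\mathcal F_b$ for every $K\in\mathcal U$.*

For $b=N$, condition (c) reads $\nabla R\succeq0$, so $R$ is locally nondecreasing in the positive semidefinite order. For $b=1$, it says that $R$ is locally a nondecreasing function of $K_{11},\dots,K_{NN}$ alone.

Each increase of the batch size gives new regularizers. For $|B|=b$, the gradient of $\lambda_{\max}(K_{BB})$ at a simple eigenvalue is $ss^T$, where $s$ is the top eigenvector. This has factor width exactly $b$ when $s$ has no zero entry in $B$.

To treat nonnegative weights, call $s\ne0$ *reflectable* at $K$ if

$$\operatorname{diag}(w)Ks=2s\quad\text{for some }w\in\mathcal W.\tag{4}$$

Let $\mathcal C_{\mathcal W}(K)$ be the closed convex cone generated by the matrices $ss^T$ with $s$ reflectable.

**Theorem 2. (Nonnegative weights)** *Let $R$ be a complexity measure.*

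*(a) If $R$ is $\mathcal W_b^+$-attainable, then $\nabla R(K)\in\mathcal F_b$ and $(\nabla R(K)K)_{ii}\ge0$ for all $K\in\mathcal U$ and all $i$.*

*(b) If $\nabla R(K)\in\mathcal C_{\mathcal W_b^+}(K)$ for all $K\in\mathcal U$, then $R$ is a universal $\mathcal W_b^+$-regularizer.*

*(c) Theorem 1 holds with $\mathcal W_b^+$ in place of $\mathcal W_b$ if $b=1$, and also if $b=N$ and $R$ depends only on the spectrum of $K$.*

The proofs are in Sections A.1 to A.3.

The two conditions in (a) give a precise sense in which a regularizer of SGD must resemble a Gaussian or Rademacher average. The first is a comparison principle: enlarging the Gram matrix cannot decrease $R$. The second is a contraction principle: shrinking one vector $\nabla r_i$ cannot increase $R$.

The second condition does not follow from the first. For $N=2$, the function $K_{11}+4K_{22}-4|K_{12}|$ has positive semidefinite gradient, but $(\nabla R\,K)_{11}=K_{11}-2|K_{12}|$ can be negative. Negative weights thus produce regularizers that ordinary SGD cannot.

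**The construction** A period consists of finitely many excursions of the following form.

> **Algorithm 1** One excursion
>
> **Input:** a finite weight sequence $\omega$, a weight vector $d$, an infinite weight sequence called the tail, scales $\delta\ll h\ll1$, a length $n$.
>
> 1. *Seed.* Take one step with $w=0$ and seed weight $\delta$. All later seed weights are zero.
> 2. *Filter.* Run $\omega$.
> 3. *Catapult.* Take one step with $w=(h/\delta)d$.
> 4. *Return.* Run the first $n$ steps of the tail.

The catapult, named after [10], amplifies the residual to order $h$. The tail makes the parameter oscillate in a chosen direction $J^Ts$ and then brings it back to $\Gamma$. As at the edge of stability [1, 6], the oscillation causes a drift of order $h^2$, which decreases $s^TKs$.

The right direction $s$ depends on $K$, which the weights do not know. The filter resolves this. While the residual is tiny its dynamics are essentially linear, and we choose $\omega$ to pass the residual only when $K$ is close to a specified matrix. A period runs through a finite list of such matrices, and only the excursions designed for the actual kernel have an appreciable effect. The idea is analogous to selective pulses in ensemble control [11].

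## 4 Local Complexities as Implicit Regularizers

This section presents Result III. For an integrable random vector $V\in\mathbb R^N$, consider the local complexity of [17], conditionally on the data. At $\theta\in\Gamma$ we have $\ell_i(\theta+u)=\frac12\langle\nabla r_i,u\rangle^2+O(\|u\|^3)$. Hence

$$\mathbb E\,\frac1N\sup_{\|u\|\le\rho}\Big|\sum_{i=1}^NV_i\ell_i(\theta+u)\Big|=\frac{\rho^2}{2N}R_V(K)+O(\rho^3),$$

where

$$R_V(K)=\mathbb E\big\|K^{1/2}\operatorname{diag}(V)K^{1/2}\big\|.$$

Independent signs give local Rademacher complexity. Local SGD complexity corresponds to $V=\frac Nm\mathbb 1_B-\mathbb 1$, where $B$ is a uniformly random set of size $m<N$. We regard $R_V$ as a function on the largest open set $\mathcal U_V\subset\mathcal P$ where it is $C^2$.

**Theorem 3. (Local Rademacher and SGD complexity)** *Let $V$ take finitely many values.*

*(a) $\mathcal U_V$ has full measure among positive definite matrices, and $R_V$ is a universal $\mathcal W_N$-regularizer.*

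*(b) Suppose that, with positive probability, $V$ has entries of both signs and no zero entry. Then $R_V$ is not $\mathcal W_b$-attainable for any $b<N$.*

The proof is in Section A.4. Both the Rademacher and the SGD multipliers satisfy the hypothesis of (b). In this regime, then, the regularizer proposed in [17] is realized by a member of the M-SGD family. It is not a model-independent description of mini-batch SGD, whatever the sampling rule or learning-rate schedule.

## 5 Prescribed Noise Laws and Short Periods

### 5.1 The law of a single step does not determine the regularizer

In [17], the weights have the form $\eta W$ with $\mathbb EW=\frac1N\mathbb 1$. Our periods can be embedded in noise of this form.

**Theorem 4. (Prescribed marginals)** *Let $\mathcal W=\mathcal W_b$ with $R$ as in Theorem 1(c), or $\mathcal W=\mathcal W_b^+$ with $R$ as in Theorem 2(b). Let $W$ have support equal to $\mathcal W$, mean $\frac1N\mathbb 1$ and finite variance. Fix $\mathcal K$ and $M$.*

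*For every sufficiently small $\eta>0$, every $\varepsilon\in(0,1)$ and every $n\geq1$, there are $L\in\mathbb N$, $\zeta,\tau_0\in(0,\varepsilon]$ and a stationary process $(w_t,\delta_t)\in\mathcal W\times[0,\varepsilon]$ such that:*

*(a) each $w_t$ has exactly the law of $\eta W$;*

*(b) for every model and every $\theta_0$ with $\|r(\theta_0)\|\le\zeta$, with probability at least $1-\varepsilon$, the first $n$ blocks of $L$ steps satisfy (3) for as long as they start at regular points.*

The proof, in Section A.5, inserts rare copies of a period into independent background noise. For example, every monotone complexity measure arises from a process whose individual steps have the Gaussian law $W\sim\mathcal N(\frac1N\mathbb 1,\frac1{mN}I)$ of M-SGD-Fisher. The regularizer is determined by the dependence between steps.

### 5.2 Polynomial periods for spectral sums

Theorem 1 uses compactness and gives no bound on the period. For a useful class of regularizers there is an explicit construction.

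**Theorem 5. (Spectral sums on homogeneous networks)** *Consider models with $r_i=f_i-y_i$, $y_i=\pm1$ and $\ell_0=\frac12\|\theta\|^2$, where the $f_i$ are positively homogeneous of a common degree $p\in[1,M]$. Let $R=\operatorname{tr}F(K)$, where $F\in C^2(0,\infty)$ satisfies $0\le F'\le M'$ and $|F''|\le M'$ on $[1/M,NM^2]$.*

*For these models, the conclusion of Definition 1 holds with nonnegative weights, at all points with $K\succeq I/M$ that satisfy the derivative bounds in the definition of regularity. The length of the period and $1/\tau_0$ are bounded by a polynomial in $N,M,M',1/\varepsilon$.*

The proof is in Section A.6. Examples are $\log\det K$ and the effective dimension $\operatorname{tr}K(K+\rho I)^{-1}$. The latter is within a factor two of $\rho^{-1}\sum_j\min(\lambda_j,\rho)$, the sum that governs local Rademacher complexity for kernel classes [2]. The theorem bounds the number of steps. The weights themselves may be exponentially large.

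## 6 Discussions and Conclusions

Near interpolation, the kernel regularizers of M-SGD with real weights are exactly those whose gradient has factor width at most the batch size. Requiring the weights to be independent of the model and data loses none of them.

The positive results concern designed sequences with a seed term, and do not describe the drift of independent small-step noise. They give gradient flows, which need not reach a global minimizer of $R$. The negative results concern regularizers valid for all models, and a particular architecture may admit others. Two questions remain open: closing the gap between parts (a) and (b) of Theorem 2, and finding short periods for general $R$.

## A Proofs

### A.1 Necessity in Theorems 1 and 2

Suppose that $R$ is $\mathcal W_b$-attainable, and fix $K_0\in\mathcal U$. We use a two-layer linear network and track the change in its balancedness [7]. The effect of discrete steps on this quantity was studied for diagonal networks in [9].

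Let $\theta=(Y,z)$, where $z\in\mathbb R^{N+1}$ and $Y$ is a square matrix with rows $Y_0,\dots,Y_N$. Put

$$r_i=\langle Y_i,z\rangle\quad(1\le i\le N),\qquad \ell_0=\tfrac12(\langle Y_0,z\rangle-1)^2 .$$

Then $K_{ij}=\langle Y_i,Y_j\rangle+\|z\|^2\mathbb 1_{i=j}$, and $q_i=-\langle Y_i,Y_0\rangle$ at $z=0$. Choose an invertible $Y_*$ such that $K=K_0$ and $q\ne0$ at $(Y_*,0)$.

Let $\hat A(K)$ be $\nabla R(K)$ with a zero row and column added at index $0$. The flow (2) from $(Y_*,0)$ is $z\equiv0$, $\dot Y=-2\hat A(K)Y$. For small $T$, take the run given by Definition 2 with $\varepsilon=T^2$. Along it, $Y=Y_*+O(T)$ and $\|z\|\le T^2$.

Each step has the form

$$Y^+=Y-sz^T,\qquad z^+=z-Y^Ts,$$

where $s_i=w_ir_i$ for $i\ge1$ and $s_0$ comes from the seed. The matrix $Q=Y^TY-zz^T$ therefore satisfies the exact identity

$$Q^+-Q=\|s\|^2zz^T-Y^Tss^TY .$$

Let $A=\sum_ts_ts_t^T$, summed over the run. By the identity, the total change of $Q$ is $-Y_*^TAY_*+O(T)\operatorname{tr}A$. Comparing the endpoint with the flow shows that it is also $-4TY_*^T\hat A(K_0)Y_*+O(T^2)$. Thus

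$$A=4T\hat A(K_0)+O(T)\operatorname{tr}A+O(T^2).$$

Taking traces gives $\operatorname{tr}A=O(T)$, and so $A/(4T)\to\hat A(K_0)$ as $T\to0$. The block of $A$ on the indices $1,\dots,N$ lies in the closed cone $\mathcal F_b$. Hence $\nabla R(K_0)\in\mathcal F_b$.

If the weights are nonnegative, then for $i\ge1$,

$$\|Y_i^+\|^2-\|Y_i\|^2=-2w_ir_i^2+s_i^2\|z\|^2\le T^4s_i^2 .$$

Summing and comparing with the flow gives $-4T(\nabla R(K_0)K_0)_{ii}+O(T^2)\le T^4\operatorname{tr}A$. Divide by $T$ and let $T\to0$. This proves (b)$\Rightarrow$(c) in Theorem 1, and Theorem 2(a). $\square$

### A.2 Three lemmas

Fix $M_1\ge1$. Call $\theta$ *tame* if $K(\theta)\succeq I/M_1$ and the derivative bounds in the definition of regularity hold with $M_1$. Then $K(\theta)$ lies in $\mathcal K_1=\{I/M_1\preceq K\preceq NM_1^2I\}$.

A *word* is a finite sequence $\omega=(w_0,\dots,w_{k-1})$ of weight vectors. Its linearized action on the residual is

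$$P_\omega(K)=(I-K\operatorname{diag}w_{k-1})\cdots(I-K\operatorname{diag}w_0).$$

A word is *relaxing* if $\sup_{\mathcal K_1}\|P_\omega\|<1$. For small $a>0$, the single step $a\mathbb 1$ is relaxing. So is the *sweep* $(ae_1,\dots,ae_N)$, whose matrix is $I-aK+O(a^2)$.

A *tail* $(w_t)_{t\ge0}$ is a word followed by infinitely many copies of one relaxing word. Given a tail and $\xi\in\mathbb R^N$, define

$$\xi_0=\xi,\qquad s_t=\operatorname{diag}(w_t)K\xi_t,\qquad \xi_{t+1}=\xi_t-s_t,\qquad Z(K,\xi)=\sum_{t\ge0}s_t\xi_t^T .$$

Since $K\xi_{t+1}=(I-K\operatorname{diag}w_t)K\xi_t$, the series converges geometrically, uniformly on $\mathcal K_1$. Thus $Z$ is continuous in $K$ and quadratic in $\xi$. Also $Z(SKS,S\xi)=SZ(K,\xi)S$ for every sign matrix $S$.

Finally, define the linear map

$$\mathcal T_\theta(Z)=\Pi\sum_{i,j}Z_{ij}\,\nabla^2r_i\,\nabla r_j ,$$

with all factors evaluated at $\theta$. Since $\nabla K_{ij}=\nabla^2r_i\nabla r_j+\nabla^2r_j\nabla r_i$, we have $g_R(\theta)=\mathcal T_\theta(2\nabla R(K))$.

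**Lemma 1. (Drift of an excursion)** *Fix a tail and $X\ge1$. There is a constant $C$, depending only on these and on $N,M_1$, with the following property. Let $h\le1/C$, let $\omega$ and $d$ be arbitrary, and let $\delta$ be sufficiently small in terms of these data. Suppose that $\theta$ is tame, that $\|r(\theta)\|\le\delta^2$, and that $\xi=\operatorname{diag}(d)P_\omega(K)q$ has norm at most $X$. Then Algorithm 1 with $n=\lceil C\log(1/\delta)\rceil$ stays within $Ch$ of $\theta$ and ends at a point $\theta^+$ with*

$$\|r(\theta^+)\|\le\delta^2,\qquad\big\|\theta^+-\theta+h^2\mathcal T_\theta(Z(K,\xi))\big\|\le Ch^3 .$$

*Proof.* Write $J,K,\Pi,q$ for the values at $\theta$. A step from $\theta'$ to $\theta''$ with weights $w$ and no seed satisfies

$$r(\theta'')=(I-\tilde K\operatorname{diag}w)\,r(\theta'),\qquad \tilde K=\int_0^1J\big(\theta'+\lambda(\theta''-\theta')\big)\,d\lambda\;J(\theta')^T.\tag{5}$$

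If both points are within distance $\varrho\le1/M_1$ of $\theta$, then $\tilde K=K+O(\varrho)$.

The seed step produces the residual $-\delta q+O(\delta^2)$. By (5), after the filter the displacement is $O_\omega(\delta)$ and the residual is $-\delta P_\omega(K)q+O_\omega(\delta^2)$. The displacement after the catapult is therefore

$$u_0=hJ^T\xi+O_{\omega,d}(\delta).$$

Choose $\delta\le h^2$ so small that this error is at most $h^3$. From now on, constants do not depend on $\omega$, $d$ or $\delta$.

Let $\theta+u_t$ be the iterate after $t$ steps of the tail, and let $\bar r_t$ be its residual. Then $\bar r_0=hK\xi+O(h^2)$. By (5), each copy of the relaxing word contracts the residual by a fixed factor, as long as the iterates lie in a small fixed ball around $\theta$. Inside that ball, $\bar r_t=O(h\beta^t)$ for some $\beta<1$, so the step lengths sum to $O(h)$. For small $h$, induction shows that the ball is never left and that $u_t=O(h)$ for all $t$.

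Now (5) gives $\bar r_{t+1}=(I-K\operatorname{diag}w_t)\bar r_t+O(h^2\beta^t)$. Increasing $\beta$ if necessary, a product of $k$ consecutive linear factors has norm $O(\beta^k)$. Therefore

$$\operatorname{diag}(w_t)\bar r_t=hs_t+O\big(h^2(t+1)\beta^t\big).$$

Summing the updates yields $u_t=hJ^T\xi_t+O(h^2)$, uniformly in $t$. Since $\Pi\nabla r_i(\theta)=0$, Taylor's theorem gives

$$\Pi\nabla r_i(\theta+u_t)=h\,\Pi\nabla^2r_i(\theta)J^T\xi_t+O(h^2).$$

Combining the last two displays,

$$\Pi(u_{t+1}-u_t)=-h^2\mathcal T_\theta(s_t\xi_t^T)+O\big(h^3(t+1)\beta^t\big).$$

We have $\Pi u_0=O(h^3)$. For large $C$, the choice of $n$ ensures $\|\bar r_n\|\le\delta^2$ and $\beta^n\le h$. Hence $\Pi u_n=-h^2\mathcal T_\theta(Z(K,\xi))+O(h^3)$.

For the normal component, use $Ju_n=\bar r_n-r(\theta)+O(\|u_n\|^2)$. This first gives $Ju_n=O(h^2)$, so $u_n=O(h^2)$. Applying it again gives $Ju_n=O(h^4)$, so $(I-\Pi)u_n=O(h^4)$. $\square$

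From now on, $\mathcal W$ is $\mathcal W_b$ or $\mathcal W_b^+$.

**Lemma 2. (Choosing the direction)** *Let $K_0\in\mathcal K_1$ be connected, and let $s$ be reflectable at $K_0$. Then $ss^T$ is a limit of positive multiples of matrices $Z(K_0,e_1)$, taken over tails with entries in $\mathcal W$.*

*Proof.* We first find a word in $\mathcal W_1^+$ that moves $\xi=e_1$ exactly to $s$.

For $\mu\ne0$, let $G_i(\mu)$ be the action on $\xi$ of a step with weight $(1-\mu)/(K_0)_{ii}$ on example $i$. It changes only the $i$th coordinate of $\xi$, and multiplies $(K_0\xi)_i$ by $\mu$. Hence $G_i(\mu)G_i(\mu')=G_i(\mu\mu')$. The weight is nonnegative for $\mu\le1$, and for $\mu>1$ we can write $G_i(\mu)=G_i(-1)G_i(-\mu)$. So words in $\mathcal W_1^+$ realize the whole group generated by these maps.

Suppose $(K_0\xi)_i\neq0$, $(K_0\xi)_j=0$ and $(K_0)_{ji}\ne0$. A small step on $i$ makes entry $j$ nonzero and keeps the nonzero entries nonzero. By connectedness, every orbit in $\mathbb R^N\setminus\{0\}$ contains a point $\xi$ at which all entries of $K_0\xi$ are nonzero.

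At such a point, the map $(\mu_1,\dots,\mu_N)\mapsto G_1(\mu_1)\cdots G_N(\mu_N)\xi$ has invertible derivative $\operatorname{diag}((K_0\xi)_i/(K_0)_{ii})$ at $\mu=\mathbb 1$. Every orbit in $\mathbb R^N\setminus\{0\}$ thus has an interior point, and is therefore open. As this set is connected, it is a single orbit.

Now steer $e_1$ to $s$, take $2m$ steps with the weight vector in (4), and continue with sweeps. Each middle step sends $\pm s$ to $\mp s$ and contributes $2ss^T$ to $Z$. The other contributions do not depend on $m$. So $Z(K_0,e_1)/(4m)\to ss^T$. $\square$

**Lemma 3. (Filter)** *Let $\mathcal K$ be a compact sign-invariant set of positive definite matrices, and let $\mathcal Q\subset\mathbb R^N\setminus\{0\}$ be compact. Let $(K_0,q_0)\in\mathcal K\times\mathcal Q$ with $K_0$ connected, and let $\mathcal V\ni K_0$ be sign-invariant and relatively open in $\mathcal K$.*

*There is a neighborhood $\mathcal O$ of $(K_0,q_0)$ in $\mathcal K\times\mathcal Q$ such that, for every $\epsilon>0$, some word $\omega$ in $\mathcal W_1^+$ and some $c>0$ make $\alpha(K,q)=c\,e_1^TP_\omega(K)q$ satisfy*

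$$|\alpha|\ge1\ \text{ on }\mathcal O,\qquad|\alpha|\le\epsilon\ \text{ on }(\mathcal K\setminus\mathcal V)\times\mathcal Q .$$

*Proof.* Let $\mathcal S$ be the uniform closure on $\mathcal K$ of the matrix functions $cP_\omega$, where $c\in\mathbb R$ and $\omega$ is a word in $\mathcal W_1^+$. It is closed under products and real multiples. With $E_i=e_ie_i^T$, it contains $I-aKE_i$ for $a\ge0$. Dividing by $-a$ and letting $a\to\infty$ shows that it contains $KE_i$.

For $B\subset\{1,\dots,N\}$, it also contains the projection

$$Q_Bv=v-K_{\cdot B}K_{BB}^{-1}v_B,\qquad Q_\emptyset=I.$$

Indeed, repeated small sweeps over $B$ change $v$ only by combinations of the columns $K_{\cdot B}$, and drive $v_B$ to zero uniformly on $\mathcal K$.

Fix $i\notin B$ and let $v=Q_BKe_i$. Its $i$th entry is the Schur complement

$$\kappa=\kappa_{i,B}(K)=\det K_{B\cup\{i\},B\cup\{i\}}\big/\det K_{BB}>0 .$$

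We have $Q_BKE_iv=\kappa v$ and $Q_B(I-aKE_i)v=(1-a\kappa)v$.

Let $\kappa_0=\kappa(K_0)$ and $a=1/((k+1)\kappa_0)$, with $k$ so large that $a\kappa\le1$ on $\mathcal K$. On $[0,1/a]$, the function $\kappa(1-a\kappa)^k$ has its unique maximum at $\kappa_0$. Let $\phi_{i,B}(K)$ be this function of $\kappa(K)$, divided by its maximum. By the two identities above, some $H\in\mathcal S$ satisfies $Hv=\phi_{i,B}v$. Therefore, for every $n$,

$$KE_i\,H^n\,Q_BKE_i=\kappa\,\phi_{i,B}^n\,KE_i\in\mathcal S.\tag{6}$$

Choose a walk $i_1,\dots,i_m=1$ in the graph of $K_0$, allowing consecutive repeats, with $(q_0)_{i_1}\ne0$. Let it visit each vertex at least $2^{N-1}$ times. Then

$$e_1^TKE_{i_m}\cdots KE_{i_1}q=K_{11}K_{i_mi_{m-1}}\cdots K_{i_2i_1}q_{i_1}$$

is nonzero at $(K_0,q_0)$. For each pair $(i,B)$, replace one occurrence of $KE_i$ in this product by (6). We obtain $H_n\in\mathcal S$ with

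$$e_1^TH_n(K)q=\chi(K,q)\,\psi(K)^n,\qquad\psi=\prod_{i,B}\phi_{i,B}\in[0,1].$$

Here $\chi$ is continuous, does not depend on $n$, and satisfies $\chi_0:=|\chi(K_0,q_0)|>0$.

We have $\psi(K_0)=1$. Conversely, if $\psi(K)=1$, then $K$ and $K_0$ have the same principal minors. Real symmetric matrices with the same principal minors are conjugate by a sign matrix [8]. (The minors of orders one and two fix the diagonal and all $|K_{ij}|$. The minor on a chordless cycle then fixes the sign of the product of the entries around it, and these cycles span the cycle space.) So $\psi(K)=1$ implies $K\in\mathcal V$.

By compactness, there is $\gamma\in(0,1)$ strictly larger than the maximum of $\psi$ on $\mathcal K\setminus\mathcal V$. Put $\mathcal O=\{\psi>\gamma,\ |\chi|>\chi_0/2\}$. The function $4\chi\psi^n/(\chi_0\gamma^n)$ has absolute value at least $2$ on $\mathcal O$, and tends to zero uniformly on $(\mathcal K\setminus\mathcal V)\times\mathcal Q$. Take $n$ large and approximate $H_n$ by a multiple of some $P_\omega$. The sign of $c$ does not affect the conclusion. $\square$

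### A.3 Sufficiency in Theorems 1 and 2

**Proposition 1.** *If $\nabla R(K)\in\mathcal C_{\mathcal W}(K)$ on $\mathcal U$, then $R$ is a universal $\mathcal W$-regularizer. Moreover, in Definition 1 the period can be chosen with $\zeta$ arbitrarily small and $\tau_0$ fixed.*

*Proof.* Given $\mathcal K$ and $M$, choose $M_1\ge2M$ with $K\succeq2I/M_1$ on $\mathcal K$. All points within a fixed distance of a regular point are then tame. At a regular point, $q$ lies in $\mathcal Q=\{1/M\le\|q\|\le\sqrt NM^2\}$, and $\|\mathcal T_\theta\|\le N^2M^2$. Put $\varepsilon'=\varepsilon/(3N^2M^2)$.

Fix $(K_0,q_0)\in\mathcal K\times\mathcal Q$. By Lemma 2 there are finitely many tails, with matrices $Z_j$, and numbers $a_j>0$ such that $\bar Z(K)=\sum_ja_j^2Z_j(K,e_1)$ satisfies $\|\bar Z(K_0)-2\nabla R(K_0)\|<\varepsilon'$. The set

$$\mathcal V=\{K\in\mathcal K:\|\bar Z(K)-2\nabla R(K)\|<\varepsilon'\}$$

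is relatively open. It is sign-invariant, because both $\bar Z$ and $\nabla R$ are conjugated by $S$ when $K$ is. Lemma 3 supplies a neighborhood $\mathcal O$ of $(K_0,q_0)$.

Choose finitely many of these neighborhoods, $\mathcal O_1,\dots,\mathcal O_m$, that cover $\mathcal K\times\mathcal Q$, and index the associated objects by $l$. Choose $\epsilon$ so that

$$m\epsilon^2\max_l\sup_{\mathcal K}\|\bar Z_l-2\nabla R\|\le\varepsilon' .$$

Take $\omega_l,c_l,\alpha_l$ from Lemma 3 with this $\epsilon$, and put $\sigma=\sum_l\alpha_l^2$. Then $\sigma\ge1$ on $\mathcal K\times\mathcal Q$. Splitting the sum according to whether $K\in\mathcal V_l$ gives

$$\Big\|\sum_l\alpha_l^2\bar Z_l(K)-2\sigma\nabla R(K)\Big\|\le\varepsilon'\sigma+\varepsilon'\le2\varepsilon'\sigma.\tag{7}$$

The period consists of one excursion for each pair $(l,j)$. It uses the filter $\omega_l$, the vector $d=c_la_{lj}e_1$, the corresponding tail, and common values of $h$ and $\delta$. In Lemma 1, this excursion has $\xi=a_{lj}\alpha_le_1$, which is bounded over all tame points.

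Each excursion restores $\|r\|\le\delta^2$ and has net displacement $O(h^2)$. So all excursions start at tame points, where $K$, $q$ and $\mathcal T$ differ by $O(h^2)$ from their values at $\theta$. By uniform continuity,

$$\theta^+-\theta=-h^2\,\mathcal T_\theta\Big(\sum_l\alpha_l^2\bar Z_l(K)\Big)+o(h^2),$$

uniformly over models and regular points.

Put $\tau=h^2\sigma$. By (7), $\|\theta^+-\theta+\tau g_R(\theta)\|\le\frac23\varepsilon\tau+o(h^2)$. Since $\sigma$ is bounded, Definition 1 holds for small $h$ with $\tau_0=h^2$ and $\zeta=\delta^2$, for every sufficiently small $\delta$. $\square$

Proposition 1 proves Theorem 2(b).

*Theorem 1, (c)$\Rightarrow$(a).* Let $s\neq0$ be supported on a set $B$ of size $b$, with $(Ks)_i\ne0$ for all $i\in B$. Then (4) holds with $w_i=2s_i/(Ks)_i$ on $B$ and $w_i=0$ elsewhere. Since $K_{BB}$ is invertible, these vectors are dense among those supported on $B$. Hence $\mathcal F_b\subset\mathcal C_{\mathcal W_b}(K)$, and Proposition 1 applies.

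*Theorem 1, (a)$\Rightarrow$(b).* Given an arc as in Definition 2, choose $\mathcal K$ and $M$ so that a tube around it consists of regular points. The field $g_R$ is Lipschitz near the arc. By (3) and the discrete Grönwall inequality, repeated periods stay within $O(\varepsilon)$ of $x$ at the accumulated time $\sum\tau$. This time comes within $\varepsilon$ of $T$ after finitely many periods, because $\tau_0\le\tau\le\varepsilon$. As $\varepsilon$ is arbitrary, $R$ is attainable. The same argument applies to $\mathcal W_b^+$.

*Theorem 2(c).* It remains to check the hypothesis of Theorem 2(b). For $b=1$, the vector $e_i$ is reflectable with $w=2e_i/K_{ii}$. If $R$ depends only on the spectrum, then $\nabla R(K)$ commutes with $K$. When $\nabla R(K)\succeq0$, it is thus a nonnegative combination of matrices $ss^T$ with $Ks=\lambda s$. Such an $s$ is reflectable with $w=(2/\lambda)\mathbb 1$. $\square$

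### A.4 Proof of Theorem 3

We have

$$\big\|K^{1/2}\operatorname{diag}(V)K^{1/2}\big\|=\max\{|x^T\operatorname{diag}(V)x|:x^TK^{-1}x\le1\}.\tag{8}$$

This expression is sign-invariant, and the ellipsoid grows with $K$. So $R_V$ is sign-invariant and monotone. It is also locally Lipschitz and semialgebraic, and hence $C^2$ off a relatively closed null set. Disconnected matrices form a null set too. Part (a) now follows from Theorem 1.

For (b), let $\sigma$ be a value of $V$ as in the hypothesis. The hyperplane $\sigma^\perp$ meets the open positive orthant. Choose $v$ so that $(v_i^2)_i$ is a generic point of this intersection. Then the only values $\sigma'$ of $V$ with $\sum_i\sigma_i'v_i^2=0$ are multiples of $\sigma$. Put $s=\operatorname{diag}(\sigma)v$, which has no zero entry.

Consider $K=vv^T+\epsilon G$, with $G\succ0$ fixed and $\epsilon\to0$. Suppose that $\sigma'$ is not a multiple of $\sigma$. Then $\operatorname{diag}(\sigma')vv^T$ has exactly one nonzero eigenvalue, which is simple. The quantity (8) is the spectral radius of $\operatorname{diag}(\sigma')K$, so it equals $|\sum_i\sigma_i'v_i^2|+O(\epsilon)$.

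For $\sigma$ itself, parametrize the ellipsoid by $x=av+\sqrt\epsilon\,G^{1/2}y$ with $a^2+\|y\|^2\le1$. Then

$$x^T\operatorname{diag}(\sigma)x=2a\sqrt\epsilon\,s^TG^{1/2}y+O(\epsilon).$$

Consequently, for constants $c_0$ and $c_1>0$ that do not depend on $G$,

$$R_V(vv^T+\epsilon G)=c_0+c_1\sqrt{\epsilon\,s^TGs}+O(\epsilon).\tag{9}$$

Let $H=I-c\,ss^T/\|s\|^2$, with $c\in(1,2)$ close to $1$. Since $s$ has no zero entry, $x^THx\ge0$ for every $x$ that has a zero entry. On the other hand, $s^THs<0$.

If $R_V$ were $\mathcal W_b$-attainable for some $b<N$, Theorem 1 would give $\operatorname{tr}(H\nabla R_V)\ge0$ almost everywhere. Being locally Lipschitz, $R_V$ would then be nondecreasing in the direction $H$ throughout the positive definite cone. This contradicts (9) for $G=I$ and $G=I+H$. $\square$

### A.5 Proof of Theorem 4

Let $\mathcal K'\subset\mathcal U$ be a compact sign-invariant neighborhood of $\mathcal K$. We may assume that $\varepsilon<1/(2M)$, and that points within $\varepsilon$ of a regular point are $(\mathcal K',2M)$-regular. Let $\nu$ be the law of $\eta W$. For small $\eta$ there is $\gamma<1$ such that, for all $K\in\mathcal K'$ and all $v$,

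$$\mathbb E_\nu\|(I-K\operatorname{diag}w)v\|^2=\|v\|^2-\tfrac{2\eta}Nv^TKv+O(\eta^2)\|v\|^2\le\gamma^2\|v\|^2.\tag{10}$$

*The process.* By Proposition 1, take a period of length $k$ for $(\mathcal K',2M,\varepsilon/4)$, with $\tau_0$ fixed and $\zeta$ small. Let $\nu_j$ be $\nu$ conditioned on a small ball around the $j$th weight vector of the period. This ball has positive probability, since $\nu$ has support $\mathcal W$.

The iterates of the period are Lipschitz in its weights, uniformly over admissible starting points. So, for small enough balls, the perturbed period stays within $\varepsilon/2$ of its start, has error at most $\varepsilon\tau/2$ in (3), and ends with residual at most $2\zeta$.

For large $L$,

$$\nu'=\frac{L\nu-\sum_{j<k}\nu_j}{L-k}$$

is a probability measure with $\nu'\le\frac L{L-k}\nu$. Draw $U$ uniformly from $\{0,\dots,L-1\}$. Given $U$, draw the weights independently as follows. If $t\equiv U+j\pmod L$ with $0\le j<k$, use $\nu_j$ and the $j$th seed weight of the period. Otherwise use $\nu'$ and seed weight zero. This process is stationary, and each $w_t$ has law $\nu$.

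*The background steps.* With probability tending to one as $L\to\infty$, every block consists of a perturbed period between two stretches of at least $\sqrt L$ background steps. Consider such a stretch, started at a $(\mathcal K',2M)$-regular point with residual at most $2\zeta$. Let $t_*$ be its exit time from a ball of small fixed radius around that point.

By (5) and (10), for large $L$ there is $\gamma'<1$, independent of $\zeta$, such that

$$\mathbb E\big[\|r(\theta_{t+1})\|\mathbb 1_{t+1<t_*}\big]\le\gamma'\,\mathbb E\big[\|r(\theta_t)\|\mathbb 1_{t<t_*}\big].$$

The expected path length up to $t_*$ is therefore $O(\zeta)$. By Markov's inequality, except with probability $O(\sqrt\zeta)+2(\gamma')^{\sqrt L}$, the stretch moves by at most $\sqrt\zeta$, does not leave the ball, and ends with residual at most $\zeta$.

Choose $\sqrt\zeta$ sufficiently small compared with $\varepsilon\tau_0$ and $\varepsilon/n$. Then choose the balls, and finally $L$. A union bound over the $2n$ stretches, together with the Lipschitz continuity of $g_R$, proves (b). $\square$

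### A.6 Proof of Theorem 5

Below, "polynomial" refers to $N,M,M',1/\varepsilon$. Let $M_1=2M$ and $a=1/(2NM_1^2)$. Use the tail $w_t=a\mathbb 1$, for which

$$Z(K,\xi)=\sum_{t\ge0}aK(I-aK)^t\xi\xi^T(I-aK)^t.\tag{11}$$

In the proof of Lemma 1 we may now take $\beta=1-a/(2M_1)$, on a ball whose inverse radius is polynomial. Every constant in the analysis of the tail is then bounded by a polynomial in $N$, $M$ and $X$.

Define $G(a\lambda)=2F'(\lambda)(2-a\lambda)/\lambda^2$ for $\lambda\in[1/M,NM^2]$, and extend $G$ continuously by constants to $[0,1]$. It is nonnegative, with polynomial supremum and Lipschitz constant. For $0\le k\le m$, put

$$c_k^2=2\binom{2m}{2k}G(k/m),\qquad \phi_k(x)=c_kx^k(1-x)^{m-k},\qquad \Phi=\sum_k\phi_k^2 .$$

If $Y$ is binomial with parameters $2m$ and $x$, then $\Phi(x)=2\,\mathbb E[G(Y/2m)\mathbb 1_{Y\text{ even}}]$. Hence $\Phi\le2\|G\|_\infty$ on $[0,1]$, and

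$$|\Phi(x)-G(x)|\le\frac{\operatorname{Lip}(G)}{\sqrt{2m}}+\|G\|_\infty(1-2x)^{2m}.\tag{12}$$

For each $i\le N$ and $0\le k\le m$, run one excursion. Its filter is one step $\Lambda e_i$, then $k$ steps $\Lambda a\mathbb 1$, then $m-k$ steps $a\mathbb 1$. Its catapult vector is $d=c_k\Lambda^{-k-1}\mathbb 1$. Euler's identity gives $q=p(y+r)$, so

$$\xi=\pm p\,\phi_k(aK)Ke_i+O(h)$$

once $\log\Lambda$ and $\log(1/\delta)$ exceed a suitable polynomial in the parameters, $m$ and $\log(1/h)$. In particular, $\|\xi\|$ is polynomially bounded. Summing (11) over $i$ and $k$ for the main terms gives

$$p^2K^2\,\Phi(aK)\,(2I-aK)^{-1}.$$

The spectrum of $aK$ lies in $[a/M,1/2]$. By (12), a polynomial $m$ brings this matrix within $p^2\varepsilon/(2N^2M^2)$ of $2p^2F'(K)=2p^2\nabla R(K)$.

By Markov's inequality for polynomials, $|\phi_k'|\le2m^2\sqrt{2\|G\|_\infty}$ on $[0,1]$. So $K\mapsto\phi_k(aK)$ has a polynomial Lipschitz constant in the Frobenius norm. The errors from Lemma 1, from the approximation of $\xi$, and from the movement between the $N(m+1)$ excursions therefore total at most a polynomial times $h^3$. Thus (3) holds with $\tau=p^2h^2$, $\tau_0=h^2$, $\zeta=\delta^2$ and polynomial $1/h$.

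Finally, iterating (5) through the $m+1$ filter steps bounds the constant in the term $O_{\omega,d}(\delta)$ of Lemma 1 by $(1+\max_kc_k)(\Lambda NM)^{O(m)}$. So $\log(1/\delta)$ can be taken polynomial, and the length of every excursion is polynomial as well. $\square$
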